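\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\tO}{\widetilde O}
\newcommand{\ex}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A sparse Fourier algorithm for halfspace depth]{A sparse Fourier algorithm for approximating halfspace depth in a convex body of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The halfspace depth of a point in a convex body $K\subset\Rd$ is the least fraction of the volume of $K$ that a hyperplane through the point can cut off. For general bodies, known methods for approximating it within a factor $1\pm\eps$ use time or storage $\eps^{-\Omega(d)}$.

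We remove the dimension from the exponent. For every fixed $d\geq2$, a randomized algorithm with a membership oracle for a rounded body approximates any depth exceeding $\eps$ in time $O(\eps^{-2})$, with no preprocessing. Up to logarithmic factors, it takes time $\eps^{-2d/(d+3)}$ and makes $\eps^{-2(d-1)/(d+3)}$ oracle calls, and this number of calls is optimal. The method also approximates the depth and the maximum depth, to additive error $\eps$, for any bounded density on the unit ball given by an evaluation oracle.

Finally, we consider data structures that give up the oracle after preprocessing. Preprocessing time $O(\eps^{-3})$ suffices for worst-case query time $O(\eps^{-2})$. Under the randomized Orthogonal Vectors Hypothesis, the query exponent $2$ cannot be lowered uniformly in $d$ by any preprocessing whose running time has an exponent independent of $d$.
\end{abstract}
\maketitle

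\section{Introduction}

\subsection{Estimating the volume of a convex body}
Fix $d\geq2$, and let $K\subset\Rd$ be an open convex body given by a membership oracle. We assume that $K$ is \emph{rounded}, meaning that
\begin{equation}\label{E:round}
\B(o,1/(2\kappa))\subset K\subset\B(o,1/2),\qquad \kappa=d(d+1)^2,
\end{equation}
where $\B(o,r)$ is the open ball of radius $r$ about the origin. A body with known inner and outer balls can be brought to this position by an affine map, in time polylogarithmic in the ratio of the radii \cite{GLS}. Throughout, constants may depend on $d$, and $\tO$ hides a power of $\ln(1/\eps)$ that may also depend on $d$.

Cornelissen, Apers, and Gribling \cite{CAG} determined how many oracle calls are needed to estimate the volume $|K|$ within a factor $1\pm\eps$. Up to logarithmic factors, the answer is $\eps^{-(d-1)/2}$ for deterministic algorithms and $\eps^{-2(d-1)/(d+3)}$ for randomized ones. Randomization thus keeps the exponent below $2$ in all dimensions. We prove that the same is true, both for oracle calls and for running time, of a quantity that is a minimum of infinitely many volumes.

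\subsection{Halfspace depth and the search over directions}
For a unit vector $u$, let $H(u,q)=\{x:\ip{u}{x-q}\geq0\}$. The \emph{halfspace depth} of $q$ with respect to a probability measure $\mu$ is $D_\mu(q)=\inf_u\mu(H(u,q))$. For the uniform measure on $K$, we write
\[
D_K(q)=\frac{v_K(q)}{|K|},\qquad v_K(q)=\min_{\|u\|=1}|K\cap H(u,q)|.
\]
Following Gupta and Narayanan \cite{GuNa}, an answer to the \emph{$\eps$-approximate depth query} ($\eps$-ADQ) at $q$, where $0<\eps<1/3$, is a number that equals $\eps$ if $D_K(q)\leq\eps$, and lies between $(1-\eps)D_K(q)$ and $(1-\eps)^{-1}D_K(q)$ otherwise.

A single cap volume is easy to estimate by sampling. The difficulty is the minimization over $u$, which is not a convex problem. One may sample points from $K$ and apply an exact \cite{DyMo} or approximate \cite{MaPh} algorithm for finite sets, or one may try many random directions \cite{NDM}. Each of these approaches costs $\eps^{-\Omega(d)}$. For centrally symmetric bodies, Anderson and Rademacher \cite{AnRa} test weak membership in the superlevel sets of $D_K$ in polynomial time. For general bodies, Gupta and Narayanan \cite{GuNa} used Hilbert geometry, in the manner of Abdelkader and Mount \cite{AbMo}, to obtain a deterministic data structure with storage $O(\eps^{-(5d+1)/2})$ and query time $O(\eps^{-2}\ln^2(1/\eps))$. They left open the cost of preprocessing and the sharpness of these bounds.

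\subsection{Depth queries without preprocessing}
Our main result is that, given the oracle, a query can be answered from scratch in less than the query time of \cite{GuNa}.

\begin{theorem}\label{T:main}
Let $d\geq2$ be fixed, and let $K\subset\Rd$ be a rounded convex body given by a unit-cost membership oracle.
\begin{itemize}
\item[$(a)$] A randomized algorithm answers the $\eps$-ADQ at any given point, with probability at least $1-\eps$, with
\[
\text{Oracle calls: }\tO\big(\eps^{-\frac{2(d-1)}{d+3}}\big)\qquad
\text{Total time: }\tO\big(\eps^{-\frac{2d}{d+3}}\big).
\]
\item[$(b)$] In the worst case, every algorithm that succeeds with probability $2/3$ makes $\Omega(\eps^{-2(d-1)/(d+3)})$ oracle calls, and every deterministic algorithm makes $\Omega(\eps^{-(d-1)/2})$.
\end{itemize}
\end{theorem}

In particular, the total time is $O(\eps^{-2})$ in every fixed dimension. We know of no earlier algorithm for general convex bodies whose exponent is bounded independently of $d$. By $(b)$, no deterministic oracle algorithm has this property. The number of calls in $(a)$ is optimal up to logarithms, while a factor $\eps^{-2/(d+3)}$ remains between the running time and the lower bound.

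Convexity is not needed to reach the exponent $2$ with additive error.

\begin{theorem}\label{T:density}
Fix $d\geq2$ and $\beta\geq2/|\B(o,1)|$. Let $\mu$ have a Borel density $f\leq\beta$ that vanishes outside $\B(o,1)$ and is given by a unit-cost evaluation oracle. In time $\tO(\eps^{-2})$, with probability at least $1-\eps$, one can compute $D_\mu(q)$ within $\eps$ for a given $q$, and find a point of depth at least $\max D_\mu-\eps$. The first task requires $\Omega(\eps^{-2})$ evaluations in the worst case.
\end{theorem}

\subsection{Depth queries with preprocessing}
By a \emph{data structure} we mean a preprocessing algorithm, which may call the oracle, together with a query algorithm, which may not.

\begin{theorem}\label{T:DS}
Under the hypotheses of Theorem~\ref{T:main}, there is a data structure with
\[
\text{Preprocessing time and storage: }\tO\big(\eps^{-3+\frac{2}{d+1}}\big)\qquad
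\text{Query time: }\tO\big(\eps^{-2+\frac2{d+1}}\big).
\]
The query algorithm is deterministic. With probability at least $1-\eps$ over the preprocessing, it answers the $\eps$-ADQ correctly at every point.
\end{theorem}

With preprocessing time $\eps^{-O(d)}$, one can tabulate $D_K$ on a fine grid and answer queries by lookup. It is natural to ask whether a fixed polynomial, say $\eps^{-100}$, already buys faster queries. Conditionally, the answer is no. The randomized \emph{Orthogonal Vectors Hypothesis} (OVH) asserts that for each $\theta>0$ there is a $c$ such that no bounded-error algorithm decides in time $O(n^{2-\theta})$ whether two sets of $n$ vectors in $\{0,1\}^{\lceil c\log_2n\rceil}$ contain an orthogonal pair, one from each set. On the word RAM, it follows from the randomized Strong Exponential Time Hypothesis \cite{Wi05}.

\begin{theorem}\label{T:OVH}
Assume OVH. For all $A,\eta>0$ there is a $d_0$ such that, for every fixed $d\geq d_0$, no data structure for the $\eps$-ADQ on rounded convex bodies in $\Rd$ has preprocessing time $O(\eps^{-A})$ and worst-case query time $O(\eps^{-2+\eta})$. This holds even if each answer need only be correct with probability $2/3$.
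\end{theorem}

Theorem~\ref{T:OVH} is valid on the word RAM and on the real RAM, with OVH read in the same model. Our upper bounds are stated for the real RAM. In that model, under OVH, the best query exponent therefore tends to $2$ as $d\to\infty$, for every fixed $A\geq3$. The theorem restricts preprocessing time, and makes no claim about structures that are small but expensive to build.

\subsection{Our techniques and the role of the Fourier transform}
After multiplication by a Gaussian, the indicator of a halfspace has a Fourier transform that is concentrated near the normal line and decays like $1/\|\xi\|$ along it. Its $\ell_1$ norm up to any polynomial frequency is therefore polylogarithmic. It follows that the large Fourier coefficients of a function determine all of its halfspace integrals. A sparse Fourier transform finds these coefficients without visiting the others. A coefficient at frequency $\xi$ affects only the directions within about $1/\|\xi\|$ of $\pm\xi/\|\xi\|$, and there its effect is analytic. We thus obtain a piecewise polynomial approximation of $u\mapsto|K\cap H(u,q)|$ with few pieces, and minimize it globally.

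Convexity enters three times. A Macbeath region at $q$ converts relative error into additive error. The radial function of a convex body has small second differences, which limits the number of large coefficients. Finally, a coarse polytopal approximation absorbs most of the evaluations.

For Theorem~\ref{T:OVH}, we perturb a ball by almost $\eps^{-2}$ thin equatorial ripples. Random signs keep the body convex, while each ripple plants a dip in the cap volume at a prescribed direction. Depth queries near the center then compute maximum inner products.

Several ingredients are borrowed. The search for large Fourier coefficients follows \cite{KuMa,GMS,HIKP,Ka}, and its pairing with a Fourier $\ell_1$ bound is familiar in learning theory \cite{KuMa,GKK}. The comparison of minimal caps with Macbeath regions goes back to \cite{ELR,BaLa}. The coarse approximation and the cap packing behind Theorem~\ref{T:main}$(b)$ are adapted from \cite{CAG}. Prescribing halfspace volumes by perturbing a ball is used for a different purpose in \cite{JiZh}. Theorem~\ref{T:OVH} relies on a dimension reduction of Saha, Xu, and Ye \cite{SXY}, which builds on \cite{Wi18,Ch}.

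\subsection{Organization of the paper}
Section~\ref{S:prep} contains the geometric and analytic tools. In Section~\ref{S:ADQ}, we derive all the upper bounds from a sketching theorem for halfspace integrals, which is proved in Section~\ref{S:sketch}. The lower bounds occupy Section~\ref{S:lower}. Two lemmas that adapt known results are proved in the appendix.

\section{Mathematical preparation}\label{S:prep}
We write $\Sp$ for the unit sphere, $\omega_d=|\B(o,1)|$, and $e_1,\dots,e_d$ for the standard basis. Set
\[
\ex(t)=e^{2\pi it},\qquad \Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h).
\]
For $x\in K$, let $M_x=(K-x)\cap(x-K)$, so that $x+M_x$ is the Macbeath region at $x$. Our real RAM has unit-cost arithmetic, comparisons, elementary functions, and uniform random numbers. We may always assume that $\eps$ is smaller than a constant depending on $d$.

We first recall two consequences of the ellipsoid method.

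\begin{lemma}[{\cite{GLS}; see \cite[Theorem 2.2, Proposition 3.1]{CAG}}]\label{L:GLS}
Let a convex body $C$ with $\B(o,r)\subset C\subset\B(o,r')$ be given by a membership oracle. An affine map $A$ with $\B(o,1)\subset AC\subset\B(o,\kappa)$ can be found deterministically in time polylogarithmic in $r'/r$. The point of $\overline C$ nearest to a given point of $\B(o,3r')$ can be found within $\eta r$ in time polylogarithmic in $r'/(r\eta)$.
\end{lemma}

If $C=-C$, then the linear part of $A$ satisfies the same inclusions, by symmetry and convexity. The next lemma shows that, once a Macbeath region is round, the distant part of the body can be discarded without changing nearby minimal caps.

\begin{lemma}\label{L:local}
There is a constant $\Lambda=\Lambda(d)\geq\kappa$ with the following property. Let $C$ be an open convex body with $\B(o,1)\subset C\cap(-C)\subset\B(o,\kappa)$, and let $L=C\cap\B(o,\Lambda)$. Then
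\[
2^{-d-1}\omega_d\leq v_L(q)=v_C(q)\leq(3d\kappa)^d\omega_d\qquad\text{whenever }\|q\|\leq1/2.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\B(q,1/2)\subset L$. The support function of the polar body $C^\circ$ is the gauge $\|\cdot\|_C$. Hence the width of $C^\circ$ in a direction $u\in\Sp$ is $\|u\|_C+\|-u\|_C\geq1/\kappa$. By John's theorem, $C^\circ$ contains a ball $\B(y,r)$ with $r=1/(2d\kappa)$, and $\|y\|\leq1$. Thus
\[
\ip xy+r\|x\|\leq1\qquad\text{for }x\in C.
\]
If also $\ip{y}{x-q}\geq0$, then $\|x\|\leq3/(2r)=3d\kappa$. So some cap through $q$ lies in the closed ball of this radius (any cap will do if $y=o$), and $v_L(q)\leq v_C(q)\leq(3d\kappa)^d\omega_d$.

Suppose that $C\cap H(u,q)\not\subset\B(o,\Lambda)$. By convexity, $L\cap H(u,q)$ contains a point of norm $\Lambda-1$. It also contains $\B(q+u/4,1/4)$, and hence a cone of volume at least $4^{1-d}\omega_{d-1}(\Lambda-2)/d$. Choose $\Lambda$ so that this exceeds $(3d\kappa)^d\omega_d$. Then a direction $u$ attaining $v_L(q)$ must satisfy $C\cap H(u,q)=L\cap H(u,q)$, which gives $v_C(q)\leq v_L(q)$.
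\end{proof}

We call a convex body $L$ \emph{local} if $\B(o,1)\subset L\subset\B(o,\Lambda)$, and denote its radial function by $\rho_L:\Sp\to[1,\Lambda]$.

\begin{corollary}\label{C:chart}
Let $K$ be rounded, $x\in\Rd$, and $0<\de<1/3$. In time polylogarithmic in $1/\de$, one can either certify that $D_K(x)<\de$, or find an affine map $A_x$ with $A_xx=o$ such that $A_xK$ satisfies the hypothesis of Lemma~\ref{L:local}. In the latter case, $L_x=(A_xK)\cap\B(o,\Lambda)$ is local, and
\begin{equation}\label{E:chart}
D_K(q)=\frac{v_{L_x}(A_xq)}{|\det A_x|\,|K|}\qquad\text{whenever }\|A_xq\|\leq1/2.
\end{equation}
\end{corollary}

\begin{proof}
Test the points $x\pm c\de e_i$ for membership, where $c=\omega_d(2\kappa)^{-d}/2$. Suppose one of them lies outside $K$, and separate it from $K$ by a hyperplane. The parallel hyperplane through $x$ cuts off a part of $K$ lying in a slab of width $c\de$. By \eqref{E:round}, this part has volume at most $c\de<\de|K|$. If all the points lie in $K$, then $\B(o,c\de/\sqrt d)\subset M_x\subset\B(o,1)$, and we apply Lemma~\ref{L:GLS} to the symmetric body $M_x$.
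\end{proof}

The following lemma combines known results.

\begin{lemma}\label{L:coarse}
Let $L$ be local and $0<\eta<1/2$. With $\eta^{-(d-1)/2}\ln^{O(1)}(1/\eta)$ oracle calls and time $O(\eta^{-d/2})$, one can build a structure that evaluates $\rho_L$ within $O(\eta)$, in time polylogarithmic in $1/\eta$ and with no further calls.
\end{lemma}

\begin{proof}
Project a $\sqrt\eta$-net of the sphere of radius $2\Lambda$ onto $\overline L$. At each projection, take the supporting halfspace normal to the direction of projection. By Dudley's theorem \cite{Du}, these $n=O(\eta^{-(d-1)/2})$ halfspaces bound a polytope within Hausdorff distance $O(\eta)$ of $L$. We compute the projections within $\eta$ by Lemma~\ref{L:GLS}. This changes the unit normals and the offsets by $O(\eta)$. Since the offsets are at least $1$, the resulting polytope $Q$ has $|\rho_Q-\rho_L|=O(\eta)$.

By \cite[Theorem 1.5]{AFM}, for any fixed $a>0$, one can preprocess $Q$ in time $O(n\ln(1/\eta)+\eta^{-(d-1)/2-a})$ so that membership is decided in time $O(\ln(1/\eta))$, with errors only within distance $\eta\operatorname{diam}Q$ of the boundary. Take $a=1/2$ and bisect along the given ray.
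\end{proof}

Let $\chi(r)=\Lambda^{-d}\max\{0,(r-\frac12)(1-r)\}^3$. For a function $\rho:\Sp\to[1,\Lambda]$, put
\[
g_\rho(x)=\chi(\|x\|)\,\rho(x/\|x\|)^d .
\]
This function takes values in $[0,1]$ and vanishes unless $1/2<\|x\|<1$.

\begin{lemma}\label{L:smooth}
If $L$ is local and $\|h\|\leq1$, then $\|\Delta_h^2g_{\rho_L}\|_2^2=O(\|h\|^3)$.
\end{lemma}

\begin{proof}
The gauge $N(x)=\|x\|_L$ is convex and $1$-Lipschitz. We have $g_{\rho_L}(x)=\chi(\|x\|)\|x\|^dN(x)^{-d}$, and $1/(2\Lambda)\leq N\leq1$ where this is nonzero. So $g_{\rho_L}(x)=\Phi(x,N(x))$ for a compactly supported $C^2$ function $\Phi$ depending only on $d$. Taylor's formula gives
\[
|\Delta_h^2g_{\rho_L}|=O(\Delta_h^2N+\|h\|^2),
\]
and the left side vanishes outside $\B(o,2)$. Now $0\leq\Delta_h^2N\leq2\|h\|$. If $\varphi\geq0$ is a fixed smooth cutoff equal to $1$ on $\B(o,2)$, then
\[
\int_{\B(o,2)}(\Delta_h^2N)^2\leq2\|h\|\int\varphi\,\Delta_h^2N=2\|h\|\int N\,\Delta_h^2\varphi=O(\|h\|^3).\qedhere
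\]
\end{proof}

Lastly, we need a sparse Fourier transform for functions on $\mathbb T^d=\Rd/\Z^d$ that are neither continuous nor band-limited. The proof follows the scheme of \cite{GMS,HIKP} and is given in the appendix.

\begin{lemma}\label{L:SFT}
Let $g:\mathbb T^d\to[-1,1]$ be Borel, let $B,M\geq2$ be integers, and let $0<\tau,\de<1/2$. Suppose that some unknown set $S\subset\Z^d$ satisfies
\[
\#S\leq B,\qquad\sum_{k\notin S}|\hat g(k)|^2\leq B\tau^2.
\]
Using $B\ln^{O(1)}(BM/(\tau\de))$ time and evaluations of $g$, one can list the nonzero entries of a vector $(c_k)_{\|k\|_\infty\leq M}$ such that, with probability at least $1-\de$, we have $|\hat g(k)-c_k|\leq\tau$ for all $\|k\|_\infty\leq M$.
\end{lemma}

\section{Algorithms for answering the $\eps$-ADQ}\label{S:ADQ}
For a bounded Borel function $g$ on $\Rd$, define
\[
Tg(u,q)=\int_{H(u,q)}g(x)\,e^{-\pi\|x\|^2}dx,\qquad u\in\Sp,\ q\in[-1,1]^d.
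\]
A \emph{sketch} of size $n$ is a sum $p(x)=\operatorname{Re}\sum_\xi c_\xi\ex(\ip\xi x)$ with $n$ terms, where $\|\xi\|\leq\eps^{-4}$ and $|c_\xi|\leq2$. Frequencies may be repeated, so a sum of sketches is a sketch. The \emph{error} of $p$ for $g$ is $\sup_{u,q}|Tg(u,q)-Tp(u,q)|$.

\begin{theorem}\label{T:sketch}
\leavevmode
\begin{itemize}
\item[$(a)$] Let $g:\Rd\to[-1,1]$ be Borel and vanish outside $\B(o,1)$. Suppose that we are given $R$ with $1\leq R^d\leq\eps^{-2}$ and
\begin{equation}\label{E:hyp}
\|\Delta_h^2g\|_2^2=O(R^d\eps^2)\qquad\text{for }\|h\|\leq1/R.
\end{equation}
Using $\tO(R^d)$ time and evaluations of $g$, one can compute a sketch whose error for $g$ is at most $\eps$, with probability at least $1-\eps^3$.
\item[$(b)$] Given a sketch $p$ of size $n\leq\eps^{-3}$ and $q\in[-1,1]^d$, one can deterministically find, in time $\tO(n)$, a direction at which $Tp(\cdot,q)$ is within $\eps$ of its minimum. Any one value of $Tp$ can be computed within $\eps$ in the same time.
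\end{itemize}
\end{theorem}

We postpone the proof to Section~\ref{S:sketch} and derive the upper bounds first.

To answer the $\eps$-ADQ, it suffices either to certify that $D_K(q)<\eps$, or to find $\widetilde D$ with $|\widetilde D-D_K(q)|\leq\frac\eps4D_K(q)$. Indeed, we return $\eps$ if we hold a certificate or if $\widetilde D\leq(1+\eps/4)\eps$, and we return $\widetilde D$ otherwise. This is correct because $(1-\eps)(1+\eps/4)\leq1-\eps/4$. Since $\eps$ may be divided by a constant at the outset, we aim only for relative error $O(\eps)$.

\subsection{A single query}\label{SS:single}
\begin{proof}[Proof of Theorem~\ref{T:main}$(a)$]
Let $L$ be a local body with a membership oracle, and let $g=g_{\rho_L}$. In polar coordinates,
\begin{equation}\label{E:polar}
Tg(u,o)=c_0\,|L\cap H(u,o)|,\qquad c_0=d\int_0^1\chi(r)e^{-\pi r^2}r^{d-1}dr>0.
\end{equation}
We first build a sketch for $g$. Put $R=\eps^{-2/(d+3)}$ and $\eta=R^{-2}\geq\eps$. Let $\rho_0$ be the approximation to $\rho_L$ from Lemma~\ref{L:coarse}. Let $\rho_1$ be the approximation within $\eps$ obtained by bisection with the oracle. Truncate both to $[1,\Lambda]$, and put $g_j=g_{\rho_j}$. Then $\|g_0-g\|_\infty=O(\eta)$ and $\|g_1-g\|_\infty=O(\eps)$. There are three steps.
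\begin{itemize}
\item[(i)] Build the structure for $\rho_0$. This takes $\tO(R^{d-1})$ calls and time $O(R^d)$.
\item[(ii)] Sketch $g_0$. For $\|h\|\leq1/R$, Lemma~\ref{L:smooth} gives
\[
\|\Delta_h^2g_0\|_2^2=O(R^{-3}+\eta^2)=O(R^d\eps^2).
\]
So Theorem~\ref{T:sketch}$(a)$ takes time $\tO(R^d)$, and it makes no oracle calls.
\item[(iii)] Sketch $g_1-g_0$. This function is $O(\eta)$ everywhere, so \eqref{E:hyp} holds with a parameter $R_1$ given by $R_1^d=\eta^2/\eps^2=R^{d-1}$. Each evaluation uses $O(\ln(1/\eps))$ calls, so the step takes $\tO(R^{d-1})$ time and calls.
\end{itemize}
The sum of the two sketches has error $O(\eps)$ for $g$. By Theorem~\ref{T:sketch}$(b)$ and \eqref{E:polar}, we obtain $v_L(o)$ within $O(\eps)$ in time $\tO(R^d)$. Adding the values at two opposite directions gives $|L|$ within $O(\eps)$. Both quantities are at least $\omega_d/2$, so the relative errors are $O(\eps)$ too.

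Now apply Corollary~\ref{C:chart} with $x=q$ and $\de=\eps$. If it gives a certificate, we are done. Otherwise, run the procedure above on $L_q$ to estimate $v_{L_q}(o)$, and on the local body $2\kappa K$ to estimate $|K|$. Then use \eqref{E:chart}. The failure probability is $O(\eps^3)$, the number of calls is $\tO(R^{d-1})$, and the time is $\tO(R^d)$.
\end{proof}

\begin{remark}
The cutoff at depth $\eps$ enters only through Corollary~\ref{C:chart}. The relative guarantee extends to all depths at least $\de$ at an additive cost polylogarithmic in $1/\de$.
\end{remark}

\subsection{The data structure}
\begin{proof}[Proof of Theorem~\ref{T:DS}]
Estimate $|K|$ as above. Draw $C\eps^{-1}\ln(1/\eps)$ uniform points from $[-\frac12,\frac12]^d$, and apply Corollary~\ref{C:chart} to each with $\de=c\eps$. Here $C$ is a large constant and $c$ is a small one. For each point $x$ that yields a map $A_x$, store that map and a sketch of
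\[
g(y)=e^{\pi(\|y\|^2-1)}\,\mathbf 1_{L_x}(\Lambda y).
\]
A convex subset of the unit ball differs from its translate by $h$ in volume $O(\|h\|)$. Hence $\|\Delta_h^2g\|_2^2=O(\|h\|)$, and \eqref{E:hyp} holds with $R=\eps^{-2/(d+1)}$. The preprocessing time and storage are $\tO(\eps^{-1}R^d)$, as claimed.

Given $q$, scan the list for a point $x$ with $\|A_xq\|\leq1/2$. If there is one, then
\[
Tg(u,\Lambda^{-1}A_xq)=e^{-\pi}\Lambda^{-d}\,|L_x\cap H(u,A_xq)|.
\]
Theorem~\ref{T:sketch}$(b)$, the lower bound in Lemma~\ref{L:local}, and \eqref{E:chart} now give $D_K(q)$ with relative error $O(\eps)$. If there is no such $x$, report that $D_K(q)<\eps$. The query time is $\tO(\eps^{-1}+R^d)=\tO(R^d)$.

It remains to justify the last report. Suppose that $D_K(q)\geq\eps$, and let $E$ be the open inner John ellipsoid of $M_q$. Lemma~\ref{L:local}, applied after mapping $q+E$ to the unit ball, gives $|E|\geq(3d\kappa)^{-d}v_K(q)=\Omega(\eps)$. Put $\lambda=1/(4\kappa)$. Ellipsoids have bounded VC dimension, so by the net theorem \cite{HaWe}, with probability at least $1-\eps/2$, the sample meets $q+\lambda E$ for every such $q$. Let $x$ be a sample point in $q+\lambda E$. Convexity gives $(1-\lambda)M_q\subset M_x$. Therefore $v_K(x)\geq|M_x|/2=\Omega(\eps)$, and $A_x$ was stored if $c$ is small enough. Moreover, $q-x\in\frac{\lambda}{1-\lambda}M_x$, so $\|A_xq\|\leq\kappa\lambda/(1-\lambda)\leq1/2$. Finally, the probability that some sketch fails is $\tO(\eps^2)$.
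\end{proof}

\subsection{Bounded densities}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{T:density}]
Let $g(x)=\beta^{-1}e^{\pi(\|x\|^2-1)}f(x)$, so that $Tg(u,q)=\beta^{-1}e^{-\pi}\mu(H(u,q))$. Condition \eqref{E:hyp} is automatic with $R^d=\eps^{-2}$. Theorem~\ref{T:sketch} therefore gives $D_\mu(q)$ within $O(\eps)$, together with a direction attaining it within $O(\eps)$, for any $q\in Q_0=[-1,1]^d$. Outside $Q_0$ the depth is zero.

To maximize the depth, we use the center of gravity method. Let $q_i$ be the centroid of $Q_i$, let $u_i$ be the direction found for $q_i$, and set $Q_{i+1}=Q_i\setminus H(u_i,q_i)$. Every point removed at this step has depth at most $\mu(H(u_i,q_i))\leq D_\mu(q_i)+O(\eps)$. Gr\"unbaum's inequality \cite{Gr} gives $|Q_{i+1}|\leq(1-1/e)|Q_i|$. After $O(\ln(1/\eps))$ steps, some point within $\eps$ of a deepest point has thus been removed. Since $D_\mu$ is $O(1)$-Lipschitz, the $q_i$ with the largest estimated depth has depth at least $\max D_\mu-O(\eps)$. Each $Q_i$ has $O(\ln(1/\eps))$ facets, so the centroids take time $\tO(1)$.
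\end{proof}

\section{An algorithm for sketching halfspace integrals}\label{S:sketch}
We now prove Theorem~\ref{T:sketch}. Put $P=\lceil\ln^2(1/\eps)\rceil$. We call a quantity \emph{negligible} if it is $e^{-\Omega(P)}$. Such a quantity stays negligible when multiplied by a fixed power of $1/\eps$.

\subsection{The contribution of one frequency}
Let $\Psi_\xi$ be the image under $T$ of $x\mapsto\ex(\ip\xi x)$. Integrating first over $u^\perp$ gives
\begin{equation}\label{E:kernel}
\Psi_\xi(u,q)=e^{-\pi\|\xi-\ip\xi uu\|^2}J(\ip\xi u,\ip qu),\qquad J(s,a)=\int_a^\infty e^{-\pi t^2}\ex(st)\,dt.
\end{equation}
These values can be computed with negligible error in time $\tO(1)$: truncate the integral at $t=P$, replace the Gaussian by a Taylor polynomial of degree $O(P^2)$, and integrate in closed form.

We parametrize directions by radial projection from the facets of $[-1,1]^d$. On a typical facet, $u(y)=(y,1)/(1+\sum y_i^2)^{1/2}$ with $y\in[-1,1]^{d-1}$.

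\begin{lemma}\label{L:kernel}
The following hold uniformly for $\xi\in\Rd$ and $q\in[-1,1]^d$.
\begin{itemize}
\item[$(a)$] $|\Psi_\xi(u,q)|=O\big(e^{-\dist(\xi,\R u)^2}/(1+\|\xi\|)\big)$.
\item[$(b)$] For a constant $c>0$, the function $y\mapsto\Psi_\xi(u(y),q)$ extends holomorphically to the points of $\mathbb C^{d-1}$ within $r_\xi=c/(1+\|\xi\|)$ of $[-1,1]^{d-1}$, and is $O(1)$ there.
\end{itemize}
\end{lemma}

\begin{proof}
For real arguments, integration by parts gives $J(s,a)=O(1/(1+|s|))$. Part $(a)$ follows, since $1+\|\xi\|\leq(1+|\ip\xi u|)(1+\dist(\xi,\R u))$.

For $(b)$, extend the inner product bilinearly, and read the squared norm in \eqref{E:kernel} as a sum of squares. The function $J$ is entire, and $u(y)$ is holomorphic with bounded derivative on a fixed complex neighborhood of the facet. For $y$ as in $(b)$, we thus have $u=u_0+O(r_\xi)$ with $u_0\in\Sp$. Hence $s=\ip\xi u$ and the vector $\xi-su$ have imaginary parts $O(1)$. The first factor in \eqref{E:kernel} has modulus at most $\exp(\pi\|\operatorname{Im}(\xi-su)\|^2)=O(1)$.

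Let $a=\ip qu$ and $a_0=\ip q{u_0}$. Then $J(s,a_0)=O(1)$ because $\operatorname{Im}s=O(1)$. On the segment from $a_0$ to $a$, we have $t=O(1)$ and $\operatorname{Im}t=O(r_\xi)$, so $\operatorname{Im}(st)=O(1)$. Therefore $J(s,a)-J(s,a_0)=O(1)$ as well.
\end{proof}

Let $\Gamma=P^{-1}\Z^d$. For integers $i$ and $j\geq1$, there are $O(P^dj^{d-1})$ points $\xi\in\Gamma$ with $i\leq\ip\xi u<i+1$ and $\dist(\xi,\R u)\leq j$. Summing Lemma~\ref{L:kernel}$(a)$ over $i$ and $j$, we obtain, for $X\geq2$,
\begin{equation}\label{E:sums}
\sum_{\xi\in\Gamma,\ \|\xi\|\leq X}|\Psi_\xi(u,q)|=O(P^d\ln X),\qquad
\sum_{\xi\in\Gamma,\ \|\xi\|>X}|\Psi_\xi(u,q)|^2=O(P^d/X).
\end{equation}

\subsection{Building a sketch}
\begin{proof}[Proof of Theorem~\ref{T:sketch}$(a)$]
Let $\tilde g$ be the $P\Z^d$-periodic extension of $g$, with Fourier series $\sum_{\xi\in\Gamma}a_\xi\ex(\ip\xi x)$. Then $|\tilde g|\leq1$ and $\sum|a_\xi|^2\leq1$. For $0\leq t\leq1/R$, Parseval's identity gives
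\[
\sum_{\xi\in\Gamma}16\sin^4(\pi t\xi_i)\,|a_\xi|^2=P^{-d}\|\Delta_{te_i}^2g\|_2^2=O(R^d\eps^2).
\]
If $|\xi_i|>R$, the mean of $\sin^4(\pi t\xi_i)$ over these $t$ is at least $3/16$. Summing over $i$ yields
\[
\sum_{\|\xi\|_\infty>R}|a_\xi|^2=O(R^d\eps^2).
\]
There are $O(P^dR^d)$ remaining frequencies. So Lemma~\ref{L:SFT} applies to $x\mapsto\tilde g(Px)$ with
\[
\tau=\eps P^{-d-1},\qquad M=\lceil P\eps^{-3}\rceil,\qquad B=O(R^dP^{2d+2}),\qquad\de=\eps^3.
\]
It runs in time $\tO(R^d)$. When it succeeds, its output defines a sketch $p$ with $|a_\xi-c_\xi|\leq\tau$ for $\|\xi\|_\infty\leq M/P$, and with no other frequencies.

The difference $T\tilde g-Tg$ is negligible, since $\tilde g=g$ on $\B(o,P-1)$. The Fourier series converges in $L^2$ of a period cell, and hence in $L^1$ of the Gaussian measure. Thus $T\tilde g=\sum a_\xi\Psi_\xi$. By \eqref{E:sums} and the Cauchy--Schwarz inequality,
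\[
|T\tilde g-Tp|\leq\tau\sum_{\|\xi\|_\infty\leq M/P}|\Psi_\xi|+\Big(\sum_{\|\xi\|_\infty>M/P}|\Psi_\xi|^2\Big)^{1/2}
=O\Big(\frac{\eps\ln(1/\eps)}{P}+P^{d/2}\eps^{3/2}\Big).
\]
This is $o(\eps)$, uniformly in $u$ and $q$.
\end{proof}

\subsection{Minimizing over directions}
\begin{proof}[Proof of Theorem~\ref{T:sketch}$(b)$]
A single value is computed term by term from \eqref{E:kernel}. For the minimum, we treat each facet separately, as follows.
\begin{itemize}
\item[(i)] For each frequency $\xi$ of $p$, consider the dyadic subcubes of the facet whose side lies in $(r_\xi/(8d),r_\xi/(4d)]$. Select $O(P^{d-1})$ of them that cover the set $\{y:\dist(\xi,\R u(y))\leq P\}$. If $\|\xi\|\leq2P$, take them all. Otherwise, the directions in question lie within $O(P/\|\xi\|)$ of $\pm\xi/\|\xi\|$, and the cubes can be listed directly.
\item[(ii)] On each selected cube, interpolate $\operatorname{Re}(c_\xi\Psi_\xi(u(y),q))$ at the tensor Chebyshev nodes, with degree $P$ in each variable.
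\item[(iii)] Insert all the selected cubes, with their polynomials, into one quadtree in which every internal node has all its children. For each leaf $Q$, let $p_Q$ be the sum of the polynomials on the path from the root to $Q$.
\item[(iv)] Minimize each $p_Q$ over $Q$ within $\eps/4$, and locate a near-minimizer in the best leaf.
\end{itemize}

We check correctness first. By Lemma~\ref{L:kernel}$(b)$ and Cauchy's estimates, the Taylor polynomial of degree $P$ in each variable at the center of a selected cube has error $O(2^{-P})$ on that cube. Chebyshev interpolation has Lebesgue constant $O(\ln^{d-1}P)$, so the error in (ii) is negligible, even with negligible errors at the nodes. Off its selected cubes, $\Psi_\xi$ is negligible by Lemma~\ref{L:kernel}$(a)$. For a given term of $p$, each leaf either lies in exactly one selected cube, or has interior disjoint from all of them. Since $n\leq\eps^{-3}$, the difference $p_Q(y)-Tp(u(y),q)$ is negligible on every leaf $Q$.

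We now bound the time. The tree has depth $O(\ln(1/\eps))$ and $\tO(n)$ nodes. Each polynomial has $\tO(1)$ coefficients, so all the $p_Q$ are obtained in one traversal in time $\tO(n)$. In a fixed number of variables, the statement ``$p_Q(y)\leq\lambda$ for some $y\in Q$'' can be decided with a number of arithmetic operations polynomial in the degree \cite{Re}. Bisection on $\lambda$ thus takes time $\tO(1)$ per leaf. In the best leaf, subdivide $P$ times, each time keeping a subcube on which the statement remains true. By Lemma~\ref{L:kernel}$(b)$, the function $Tp(u(\cdot),q)$ has Lipschitz constant $\eps^{-O(1)}$. Hence any point of the last subcube gives the required direction.
\end{proof}

\section{Lower bounds}\label{S:lower}

\subsection{Oracle calls}
We use two standard facts about counting the ones in an $n$-bit string; see \cite{CAG}. A randomized algorithm must read $\Omega(n)$ bits to achieve error $\sqrt n$, and a deterministic one must read $\Omega(n)$ bits to achieve error $n/4$.

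\begin{proof}[Proof of Theorem~\ref{T:main}$(b)$ and of the lower bound in Theorem~\ref{T:density}]
Let $q=e_d/2$ and $C=\B(o,1)\cap H(e_d,q)$. This is a minimal cap of the ball at $q$. It contains $n$ disjoint congruent caps of the ball with angular radius $\Theta(n^{-1/(d-1)})$, and hence volume $\nu=\Theta(n^{-(d+1)/(d-1)})$. Given a string with $j$ ones, delete the corresponding caps from the ball to obtain a convex body $K$. Then $\frac12K$ is rounded, and an oracle call reads at most one bit. Each cap through $q$ loses volume at most $j\nu$, and $C$ loses exactly that much. So
\[
D_K(q)=\frac{|C|-j\nu}{\omega_d-j\nu},
\]
and the $\eps$-ADQ determines $j$ within $O(\eps/\nu)$. For a small constant $c$, this error is at most $\sqrt n$ when $n=\lfloor c\eps^{-2(d-1)/(d+3)}\rfloor$, and at most $n/4$ when $n=\lfloor c\eps^{-(d-1)/2}\rfloor$.

For densities, divide $C$ into $n$ cells of equal volume, and let $E$ be the union of the $j$ cells marked by the string. For $f=\omega_d^{-1}(\mathbf 1_{\B(o,1)}-\mathbf 1_E+\mathbf 1_{-E})$, the same reasoning gives $D_\mu(q)=(1-j/n)|C|/\omega_d$. Take $n=\lfloor c\eps^{-2}\rfloor$.
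\end{proof}

\subsection{Encoding a point set in a convex body}
In this subsection, constants may also depend on the fixed parameter $\alpha$.

\begin{lemma}\label{L:encode}
Fix $d\geq3$ and $\alpha\in(0,1)$. Let $N$ be large, and put $W=\lceil N^\alpha\rceil$ and $t=\lceil\sqrt N\rceil^{-1}W^{-30}$. Let $U\subset\Sp\cap W^{-1}\Z^d$ be a nonempty set of at most $N$ points, no two antipodal. From one random sign per point, one can define a set $K$ whose membership test takes $O(N)$ arithmetic operations, and for which the following holds with probability at least $1-e^{-W}$. The set $\frac13K$ is a rounded convex body and, for every $z\in\Sp$,
\begin{equation}\label{E:encode}
D_K(o)-\min\{D_K(tz),D_K(-tz)\}=\frac{\omega_{d-1}}{\omega_d}\,t\,\Big(\max_{u\in U}|\ip uz|+O(W^{-3})\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $R=W^6$, $\zeta=W^{-3}$, and $b=tR^2=\lceil\sqrt N\rceil^{-1}R^{-3}$. Fix an odd integer $m$ with $5m\geq9+1/\alpha$, and let $\psi$ be the $m$-th derivative of $\max\{0,1-s^2\}^{m+4}$. Then $\psi$ is odd, of class $C^3$, supported in $[-1,1]$, and orthogonal to all polynomials of degree less than $m$. Since $m-1$ is even, $\int_0^1\psi\neq0$. With independent uniform signs $\sigma_u$, define
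\[
\phi(x)=b\sum_{u\in U}\sigma_u\psi(R\ip ux),\qquad
K=\{r\theta:\ \theta\in\Sp,\ r\geq0,\ r^d<1+\phi(\theta)\}.
\]
Membership of $x$ is decided by $O(N)$ operations on $\|x\|$ and the coordinates of $x$. For rational $x$, these can be carried out exactly in $\mathbb Q(\|x\|)$.

\emph{Convexity.} At a fixed point, a partial derivative of $\phi$ of order at most $2$ is a sum of at most $N$ independent centered terms of size $O(N^{-1/2}R^{-1})$. By Hoeffding's inequality, its modulus exceeds $\zeta=R^{-1/2}$ with probability $e^{-\Omega(R)}$. The derivatives of order at most $3$ are always $O(\sqrt N)$. Take a union bound over a $1/(NR)$-net of $\Sp$, which has $R^{O(1)}$ points. With probability at least $1-e^{-W}$, we get $\|\phi\|_{C^2(\Sp)}=O(\zeta)$, and we assume this from now on. The radial function of $K$ is then $1+O(\zeta)$ in the $C^2$ norm. So the square of its gauge has Hessian $2I+O(\zeta)$ away from $o$. Thus $K$ is convex and $\frac13K$ is rounded.

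\emph{One ripple.} For $u,v\in\Sp$ at angle $\vartheta$, let
\[
G(v,u)=\int_{\Sp\cap H(v,o)}\psi(R\ip u\theta)\,d\theta .
\]
This depends only on $\vartheta$, and it is odd in $v$. Put $a=\max|G|$. We claim that
\begin{equation}\label{E:ripple}
a=\Theta(1/R),\qquad|G(v,u)|=O\big(R^{-1}(R\sin\vartheta)^{-m}\big).
\end{equation}
The integrand is supported in a band of area $O(1/R)$, so $a=O(1/R)$. At $\vartheta=0$, the integral is a positive constant times $R^{-1}(\int_0^1\psi+O(R^{-2}))$. This proves the first claim, and also the second when $R\sin\vartheta<4$. Otherwise, slicing by $s=\ip u\theta$ gives
\[
G(v,u)=\int_{-1/R}^{1/R}\psi(Rs)\,(1-s^2)^{\frac{d-3}2}\,\Xi\Big(\frac{-s\cot\vartheta}{\sqrt{1-s^2}}\Big)ds,
\]
where $\Xi(r)$ is the area of the part of the unit sphere of $\R^{d-1}$ with first coordinate at least $r$. The argument of $\Xi$ stays in $[-\frac12,\frac12]$, where $\Xi$ is smooth. So the factor multiplying $\psi(Rs)$ has $m$-th derivative $O(\sin^{-m}\vartheta)$. Subtracting its Taylor polynomial of degree $m-1$ at $0$ leaves the integral unchanged, and \eqref{E:ripple} follows.

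\emph{All ripples.} Since $\phi$ is odd, $|K|=\omega_d$. Polar coordinates give the exact formula
\[
|K\cap H(v,o)|=\frac{\omega_d}2+F(v),\qquad F(v)=\frac bd\sum_{u\in U}\sigma_uG(v,u).
\]
Let $h=ab/d=\Theta(tR)$. The points of $U\cup(-U)$ are $1/W$-separated. Hence, for a given $v$, all but at most one $u\in U$ have $\sin\vartheta\geq1/(4W)$. By \eqref{E:ripple}, these points contribute $O(NtRW^{-5m})=O(t\zeta)$ to $F(v)$. Also by \eqref{E:ripple}, $|G(v,u)|\leq a/2$ unless $v$ is within $O(1/R)$ of $\pm u$. Since $\sigma_uG(\cdot,u)$ is odd, it attains the value $-a$. We conclude that
\begin{itemize}
\item[(i)] $F(v)\geq-h-O(t\zeta)$ for all $v$;
\item[(ii)] $F(v)\geq-h/2-O(t\zeta)$ unless $v$ is within $O(1/R)$ of $U\cup(-U)$;
\item[(iii)] for each $u\in U$, some $v$ within $O(1/R)$ of $u$ or of $-u$ has $F(v)\leq-h+O(t\zeta)$.
\end{itemize}

\emph{The depth.} A section of $K$ at distance at most $t$ from $o$ has area $\omega_{d-1}+O(\zeta)$. So, for $\|q\|\leq t$,
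\[
\omega_dD_K(q)=\frac{\omega_d}2+\min_{v\in\Sp}\big(F(v)-\omega_{d-1}\ip vq\big)+O(t\zeta).
\]
For $q=o$, the minimum is $-h+O(t\zeta)$. The smaller of the two minima for $q=\pm tz$ is the minimum of $F(v)-\omega_{d-1}t|\ip vz|$. Since $t=O(h/R)$, statements (ii) and (iii) show that it is attained within $O(1/R)$ of $U\cup(-U)$. By (i) and (iii), it equals
\[
-h-\omega_{d-1}t\max_{u\in U}|\ip uz|+O(t\zeta).
\]
Subtraction gives \eqref{E:encode}.
\end{proof}

\subsection{Query time}
To apply Lemma~\ref{L:encode}, we need hard instances in constant dimension with small entries. The next lemma is an effective form of \cite[Lemma 3.1]{SXY}, and is derived from it in the appendix.

\begin{lemma}\label{L:SXY}
For all $c,\beta>0$, there is a $k$ with the following property. For large $n$, there are maps $X,Y:\{0,1\}^{\lceil c\log_2n\rceil}\to(\Z\cap[0,n^\beta])^k$ and a set $V\subset\Z\cap[0,n^\beta]$ such that
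\[
\ip xy=0\iff\ip{X(x)}{Y(y)}\in V.
\]
The maps can be evaluated in time $n^{o(1)}$, and $V$ can be listed in time $n^{\beta+o(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:OVH}]
We may assume that $\eta\leq1$. Put
\[
\gamma=\frac1{4A+4},\qquad\alpha=\frac{\eta}{300},\qquad\beta=\frac{\alpha\gamma}3,\qquad\theta=\frac{\gamma\eta}4.
\]
Let $c$ be given by OVH for this $\theta$, let $k$ be given by Lemma~\ref{L:SXY}, and set $d_0=(k+1)^2+9$. Suppose that a data structure with the stated bounds exists for some $d\geq d_0$. Consider an Orthogonal Vectors instance with sets $\mathcal X,\mathcal Y$ of large size $n$. Put $N=\lceil n^\gamma\rceil$, take $W,t$ as in Lemma~\ref{L:encode}, and let $Z=\lfloor W/2\rfloor$.

We first pass to the sphere, using the tensoring step of \cite{Wi18,Ch}. For $x\in\mathcal X$, $y\in\mathcal Y$, and $j\in V$, put $x'=(X(x),-1)$ and $y'=(Y(y),j)$. Their squared norms are at most $(k+1)n^{2\beta}\leq Z$. Define
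\[
u_x=W^{-1}(Z,\ x'\otimes x',\ a_x,\ 0),\qquad z_{y,j}=W^{-1}(Z,\ -y'\otimes y',\ 0,\ a_{y,j}),
\]
where $a_x,a_{y,j}\in\Z^4$ are chosen to make these unit vectors. They exist by the four-square theorem and can be read from a table built in time $O(W^4)$. Pad with zeros to dimension $d$. Then
\[
W^2\ip{u_x}{z_{y,j}}=Z^2-\ip{x'}{y'}^2\in\Z\cap[0,Z^2].
\]
Thus $\ip xy=0$ if and only if $|\ip{u_x}{z_{y,j}}|$ takes its largest possible value, $Z^2/W^2$, for some $j\in V$.

Split the set of vectors $u_x$ into at most $\lceil n/N\rceil$ groups of size at most $N$. No two of these vectors are antipodal, since their first coordinates are positive. For each group $U$, form the body $K$ of Lemma~\ref{L:encode}, and preprocess $\frac13K$ with
\[
\eps=tW^{-3}=\lceil\sqrt N\rceil^{-1}W^{-33}\geq1/N.
\]
Use $O(\ln n)$ independent copies and take median answers, aborting any run that exceeds its time bound. Then all the bodies and all the answers are correct with probability $1-o(1)$. By \eqref{E:encode}, three depth queries give $\max_{u\in U}|\ip u{z_{y,j}}|$ within $O(W^{-3})$. This maximum lies in $W^{-2}\Z$, so rounding recovers it exactly. Doing this for every $U$, $y$, and $j$ decides the instance.

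It remains to add up the time. An oracle call is simulated by $O(N)$ arithmetic operations. On a word RAM, each of these costs at most the square of the bit length involved. In either model, one preprocessing therefore takes time $O(N^{2A+2})$. The total over all groups and copies is $O(nN^{2A+1}\ln n)=O(n^{3/2})$, which also covers the construction of the vectors. A query takes time $O(N^{1-\eta/2}W^{66})$. Since $\#V\leq W$, all the queries together take time
\[
O\Big(\frac nN\cdot nW\cdot N^{1-\eta/2}W^{66}\ln n\Big)=O(n^2N^{-\eta/4})=O(n^{2-\theta}).
\]
This contradicts the choice of $c$.
\end{proof}

\section*{Appendix: Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{L:SFT}]
Write $|t|_{\mathbb T}=\dist(t,\Z)$. Put $j_0=\lceil\log_2(2M+1)\rceil$ and $m=10^4(dj_0+1)B$. Let $\ell$ be the least positive integer with $4^{-\ell}\leq B\tau^2/m$, and let $m'$ be the power of two in $[8\ell m,16\ell m)$. Define the filter
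\[
\Pi(t)=\Big(\frac1m\sum_{0\leq j<m}\ex(jt)\Big)^{\ell}=\sum_{0\leq j<\ell m}\gamma_j\ex(jt).
\]
The $\gamma_j$ are nonnegative with sum $1$, and one fast Fourier transform computes them. We have $|\Pi|\leq1$ and $|\Pi(t)-1|\leq2\pi\ell m|t|_{\mathbb T}$. Also, $|\Pi(t)|\leq2^{-\ell}$ when $|t|_{\mathbb T}\geq1/m$.

Choose independent uniform points $x,z\in\mathbb T^d$. For $0\leq b<m'$, let
\[
g_b(y)=\sum_j\gamma_j\ex(-jb/m')\,g(y+jz),\quad\text{so that}\quad\hat g_b(k)=\Pi(\ip kz-b/m')\,\hat g(k).
\]
For any one $y$, all the $m'$ values $g_b(y)$ are obtained from $\ell m$ evaluations of $g$ and one fast Fourier transform.

\emph{Isolation.} Fix $k$. Let $b/m'$ be nearest to $\ip kz$ modulo $1$, and put $\Pi_k=\Pi(\ip kz-b/m')$. Then $|\Pi_k|\geq1-\pi/8>1/2$. Write
\[
g_b(y)=\Pi_k\,\hat g(k)\,\ex(\ip ky)+r(y).
\]
Say that $k'\neq k$ \emph{collides} if $|\ip{k'-k}z|_{\mathbb T}\leq2/m$. This has probability $4/m$. A frequency that does not collide is damped by a factor of modulus at most $2^{-\ell}$. Let $\mathcal E$ be the event that no element of $S$ collides, which fails with probability at most $4B/m$. By Parseval's identity,
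\[
\mathbb E\big[\mathbf 1_{\mathcal E}\|r\|_2^2\big]\leq\frac4mB\tau^2+4^{-\ell}\leq\frac{5B\tau^2}m.
\]
By Markov's inequality, $\mathbb P(|r(x+y)|>\tau/10)\leq504B/m$ for each fixed $y$. So, with probability at least $9/10$, we have $|r(x+y)|\leq\tau/10$ for all the $dj_0+1$ shifts $y=o$ and $y=2^{-j}e_i$, where $1\leq i\leq d$ and $1\leq j\leq j_0$. Call the trial \emph{good for $k$} in that case.

\emph{Location.} Suppose that $\|k\|_\infty\leq M$, that $|\hat g(k)|>\tau$, and that the trial is good for $k$. Given $k_i$ modulo $2^{j-1}$, there are two candidates $a$ for $k_i$ modulo $2^j$. The quantity
\[
|g_b(x+2^{-j}e_i)-\ex(a/2^j)\,g_b(x)|
\]
is at most $\tau/5$ for the correct candidate, and at least $4\tau/5$ for the other. Choosing the smaller value at each step recovers $k$. Run this decoding for every $b$, in $O(\ln(M/\de))$ independent trials, and keep the outputs that lie in $[-M,M]^d$. With probability at least $1-\de/2$, the resulting list contains every $k$ with $\|k\|_\infty\leq M$ and $|\hat g(k)|>\tau$.

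\emph{Estimation.} In a fresh trial that is good for $k$, the number $g_b(x)\ex(-\ip kx)/\Pi_k$ is within $\tau/5$ of $\hat g(k)$. Perform $O(\ln(M/\de))$ fresh trials, shared by the whole list, and let $c_k$ be given by the medians of the real and imaginary parts. With probability at least $1-\de/2$, each listed $c_k$ is within $\tau$ of $\hat g(k)$. Set $c_k=0$ off the list. Each trial costs $B\ln^{O(1)}(BM/(\tau\de))$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:SXY}]
The statement of \cite[Lemma 3.1]{SXY} is as follows. There are absolute constants $K_0,\ell_0,k_0$ such that, for all integers $b\geq1$ and $\ell\geq\ell_0$, with $B=\lceil\ell^{K_0b\sqrt\ell}\rceil$, there exist maps $X_0,Y_0:\{0,1\}^b\to\{0,\dots,B\}^{k_0}$ and a set $V_0\subset\{0,\dots,B\}$ with this property: for $x,y\in\{0,1\}^{b\ell}$ with blocks $x_i,y_i$ of length $b$, the sum
\[
\sum_{i=1}^{\ell}\ip{X_0(x_i)}{Y_0(y_i)}
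\]
is at most $B$, and it lies in $V_0$ if and only if $\ip xy=0$.

We make this effective by the Chinese remainder step of \cite{Ch}. Fix a large $\ell$, and put $k=k_0\ell$ and $b=\lfloor\frac12\log_2\log_2n\rfloor$. There are $(B+1)^{2k_02^b}=n^{o(1)}$ candidate pairs of maps. Each can be checked on all $4^{b\ell}=n^{o(1)}$ inputs, with $V_0$ taken to be the set of sums arising from orthogonal pairs. So suitable maps are found in time $n^{o(1)}$.

Pad an input vector with zeros, and cut it into $s=\lceil\lceil c\log_2n\rceil/(b\ell)\rceil$ segments of length $b\ell$. Applying $X_0$ or $Y_0$ blockwise encodes each segment by a vector in $\Z^k$. For large $\ell$, we have $B\geq16^b\geq(\log_2n)^2/16$. Hence, for large $n$, there are distinct primes $p_1,\dots,p_s\in(B,2B]$. Their product $Q$ satisfies
\[
Q\leq(2B)^s=n^{cK_0(\log_2\ell)/\sqrt\ell+o(1)}.
\]
Choose $\ell$ so that $kQ^2\leq n^\beta$ for large $n$.

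Let $X(x)\in\{0,\dots,Q-1\}^k$ be congruent modulo each $p_j$ to the code of the $j$-th segment of $x$, and define $Y(y)$ in the same way. The residue of $\ip{X(x)}{Y(y)}$ modulo $p_j$ is then exactly the displayed sum for the $j$-th segments. We may therefore take $V$ to be the set of integers in $[0,kQ^2]$ whose residue modulo every $p_j$ lies in $V_0$.
\end{proof}

\end{document}
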